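\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vm}{{\boldsymbol m}}
\newcommand{\vn}{{\boldsymbol n}}
\newcommand{\vl}{{\boldsymbol l}}
\newcommand{\vk}{{\boldsymbol k}}
\newcommand{\vr}{{\boldsymbol r}}
\newcommand{\ve}{{\boldsymbol e}}

\title{Subordinated Wright-Fisher posteriors\\ by Newton interpolation}
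\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Judd and Span\`o showed that a Wright-Fisher prior run on a random clock has posterior distributions which are finite Dirichlet mixtures with explicit weights. A short proof is given, starting from the generator. Each factor in Newton's interpolation formula for the semigroup erases one observation at random, so the formula is itself the required mixture. No dual process, transition density or Markov property of the clock is used, and the weights are finite sums of values of the clock's joint Laplace transform. The same formula yields the transition function, and an exact sampler for it with no condition on the L\'evy measure.
\end{abstract}

\section{Introduction}

A Wright-Fisher (WF) diffusion $X$ moves in the simplex $\Delta_K=\{x\in[0,1]^K:\sum_i x_i=1\}$ and leaves a Dirichlet distribution $\D_\theta$ invariant. In Bayesian statistics it serves as a prior for proportions which change over time. Judd and Span\`o \cite{JS} enlarge this model by running $X$ on an independent random clock $C$. The resulting \emph{subordinated Wright-Fisher} (sWF) prior may jump and may have long memory. It is observed at times $0=t_0<\dots<t_N$ through conditionally independent samples of fixed sizes:
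\begin{equation}\label{model}
\begin{aligned}
Y_i\mid X,C&\sim \text{Multinomial with probabilities }\wt X(t_i),\qquad i=0,\dots,N,\\
\wt X(t)&=X(C(t)),\qquad X(0)\sim\nu^*.
\end{aligned}
\end{equation}
Their main result is that this model is conjugate. If $\nu^*$ is a finite mixture of the distributions $\D_{\theta+\vm}$, $\vm\in\Z_+^K$, then so are the posterior distributions of the signal. The weights are explicit, and so is the posterior of the clock \cite[Propositions 5, 7, 9 and Corollaries 2, 3]{JS}.

In this paper the result is proved for an arbitrary clock (Theorem \ref{main}). The proof takes about a page. It uses the definition of $X$, the moments of $\D_\theta$ and elementary properties of divided differences.

\subsubsection*{Earlier proofs and stochastic duality}

For the ordinary diffusion with $K=2$, conjugacy is due to Chaleyat-Maurel and Genon-Catalot \cite{CG}. They solve the differential equations for the moments by two inductions and two auxiliary algebraic lemmas. Papaspiliopoulos and Ruggiero \cite{PR} treat every $K$ by duality with the coalescent death process. Their method extends to smoothing \cite{KPR} and remains the one in use \cite{MAGR}. Subordination of the diffusion and of its dual was studied by Griffiths and Span\`o \cite{GS}.

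The shortest route to the theorem that we know from this literature is to fix the clock, apply \cite{PR}, and integrate. That route has three inputs. The first is reversibility, which \cite{JS} deduces from the infinite-mixture transition function. The second is the passage from an identity between generators to a duality between Markov processes. The third is the law of the $K$-type dual, found by convolving exponential holding times and summing over its paths \cite[Proposition 2.1]{PR}. For inverse subordinators, \cite{JS} also augments the signal and runs an induction on the enlarged state space.

\subsubsection*{Interpolation in place of duality}

Let $\cL$ be the generator, with eigenvalues $-\lambda_n$. Applied to a Dirichlet posterior based on $n$ observations, the operator $I+\cL/\lambda_n$ erases one of them at random. The products $\prod_{j=k+1}^n(I+\cL/\lambda_j)$ therefore keep a random subsample of size $k$. These products are also the terms of Newton's formula for $e^{s\cL}$, and the mean value theorem shows that their coefficients are non-negative. This one step replaces the second and third inputs, and gives finiteness, positivity and the values of the weights together. Reversibility becomes a two-line identity between moments.

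The ingredients are not new. The action of $\cL$ on monomials is classical; see \cite[(2.6)]{GS} and \cite[(25)]{CG}. The weights at a fixed time are those of \cite{Tav,CG,PR}. Newton expansions of a matrix exponential go back to Putzer \cite{Put}. Non-negativity of the Newton products is exploited by Micchelli and Willoughby \cite{MW} and, for Markov chains, by Fill \cite{Fill}. In approximation theory, the same factors $I+\cL/\lambda_n$ link consecutive Bernstein-Durrmeyer operators \cite{BX,BJS}. Our contribution is to combine these ideas into a direct proof for \eqref{model}.

\subsection{Structure of the paper}

Section \ref{sec wf} states the interpolation formula. Section \ref{sec swf} deduces the dual and the transition function of a sWF prior, and Section \ref{sec sim} an exact sampler. Section \ref{sec post} contains the main theorem, whose proof depends on Section \ref{sec wf} alone. All proofs are in the Appendix.

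\section{Wright-Fisher diffusions}\label{sec wf}

Fix $K\geq2$ and $\theta\in(0,\infty)^K$. Write $|\cdot|$ for the sum of the coordinates of a vector, and put
\[
\cL=\frac12\sum_{i}(\theta_i-|\theta|x_i)\partial_i+\frac12\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j,
\qquad \lambda_n=\frac{n(n+|\theta|-1)}{2}.
\]
Thus $0=\lambda_0<\lambda_1<\cdots$. The WF diffusion is the continuous Markov process on $\Delta_K$ with generator $\cL$ \cite[Section 8.2]{EK}. Of its semigroup $(P_s)$ we use only that $P_sf=f+\int_0^sP_u\cL f\dif u$ for polynomials $f$. Polynomials are taken in $K$ free variables and restricted to $\Delta_K$ when evaluated. Since $\cL$ does not raise degrees, $e^{s\cL}f$ is a matrix exponential. The function $u\mapsto P_ue^{(s-u)\cL}f$ has derivative zero, so $P_sf=e^{s\cL}f$ on $\Delta_K$.

Let $(a)_n=a(a+1)\cdots(a+n-1)$ and $\av f=\int f\dif\D_\theta$. For $\vm\in\Z_+^K$ we have
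\[
\av{x^\vm}=\frac{\prod_i(\theta_i)_{m_i}}{(|\theta|)_{|\vm|}},\qquad
\D_{\theta+\vm}=g_\vm\D_\theta,\quad\text{where } g_\vm=\frac{x^\vm}{\av{x^\vm}}.
\]
The unit vectors are $\ve_i$, and terms with a zero coefficient are omitted from sums.

\begin{prop}\label{prop gen}
If $|\vm|=n\geq1$, then
\begin{equation}\label{erase}
\Big(I+\frac{\cL}{\lambda_n}\Big)g_\vm=\sum_i\frac{m_i}{n}\,g_{\vm-\ve_i}.
\end{equation}
Moreover $\av{f\,\cL h}=\av{h\,\cL f}$ for all polynomials $f,h$.
\end{prop}

\subsection{Newton's formula}

For a function $\varphi$ on $[0,\infty)$ and $0\leq k\leq n$, normalise its divided differences as
\begin{equation}\label{qdef}
q_{nk}[\varphi]:=(-1)^{n-k}\lambda_{k+1}\cdots\lambda_n\,\varphi[\lambda_k,\dots,\lambda_n]=\sum_{j=k}^nb_{nk}(j)\,\varphi(\lambda_j),
\end{equation}
where
\[
b_{nk}(j)=\frac{\lambda_{k+1}\cdots\lambda_n}{\prod_{k\leq r\leq n,\ r\neq j}(\lambda_r-\lambda_j)}.
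\]
We use two textbook facts \cite{dB}. Newton's formula, with the nodes in decreasing order, says that
\begin{equation}\label{newton}
\varphi(z)=\sum_{k=0}^nq_{nk}[\varphi]\,\omega_{nk}(z)\quad\text{for }z\in\{\lambda_0,\dots,\lambda_n\},
\qquad \omega_{nk}(z):=\prod_{j=k+1}^n\Big(1-\frac z{\lambda_j}\Big).
\end{equation}
The mean value theorem says that, for smooth $\varphi$, $\varphi[\lambda_k,\dots,\lambda_n]=\varphi^{(n-k)}(\xi)/(n-k)!$ for some $\xi\in[\lambda_k,\lambda_n]$.

Write $q_{nk}(s)$ for $q_{nk}[\varphi]$ when $\varphi(z)=e^{-sz}$. For $\vl\leq\vm$ coordinatewise, let $H(\vl;\vm)=\prod_i\binom{m_i}{l_i}\big/\binom{|\vm|}{|\vl|}$ be the hypergeometric probability.

\begin{prop}\label{prop newton}
For $s\geq0$ and $|\vm|=n$, the numbers $q_{n0}(s),\dots,q_{nn}(s)$ are non-negative with sum one, and
\begin{align}
e^{s\cL}g_\vm&=\sum_{\vl\leq\vm}q_{n,|\vl|}(s)H(\vl;\vm)\,g_\vl,\label{back}\\
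\D_{\theta+\vm}P_s&=\sum_{\vl\leq\vm}q_{n,|\vl|}(s)H(\vl;\vm)\,\D_{\theta+\vl}.\label{forw}
\end{align}
\end{prop}

\section{Subordinated Wright-Fisher priors}\label{sec swf}

\begin{defn}
A \emph{clock} is a non-decreasing real process $C$, independent of $X$, with $C(0)=0$. The associated sWF prior is $\wt X=X\circ C$. We put $\Phi_t(z)=\E[e^{-zC(t)}]$ and $\wt P_t=\E[P_{C(t)}]$.
\end{defn}

This includes subordinators, inverse subordinators and their compositions. Infinite increments may also be allowed if, as in \cite{GS}, they are read as a fresh draw from $\D_\theta$. One takes $\varphi=\mathbf 1_{\{0\}}$ at $s=\infty$. Then $q_{nk}(\infty)=\delta_{k0}$, and the arguments are unchanged.

\subsection{Duality}

The dual is not needed in what follows, but its law can be read off Proposition \ref{prop newton}. Let $Z$ be the chain which jumps from $\vm$ to $\vm-\ve_i$ at rate $\lambda_{|\vm|}m_i/|\vm|$, taken independent of $C$. Set
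\[
a_{jk}=\frac{(2j+|\theta|-1)(k+|\theta|)_{j-1}}{k!\,(j-k)!}\quad(j\geq1),\qquad a_{00}=1,\qquad
\rho_{nj}=\frac{n(n-1)\cdots(n-j+1)}{(n+|\theta|)_j}.
\]

\begin{cor}\label{cor dual}
Let $Z(0)=\vm$ and $|\vm|=n$. Then $\wt P_tg_\vm=\E[g_{Z(C(t))}]$, and for $\vl\leq\vm$
\[
\Prb[Z(C(t))=\vl]=q_{n,|\vl|}[\Phi_t]\,H(\vl;\vm),\qquad
q_{nk}[\Phi_t]=\sum_{j=k}^n(-1)^{j-k}a_{jk}\,\rho_{nj}\,\Phi_t(\lambda_j).
\]
\end{cor}

\begin{rmk}
This is the law given in \cite[Proposition 5]{JS}. The sum is finite, so linear operations in $t$ apply term by term. For a subordinator with Laplace exponent $\psi$, differentiation at $t=0$ gives the jump rates $-q_{n,|\vl|}[\psi]H(\vl;\vm)$, $\vl\neq\vm$. For an inverse subordinator, the fractional equation satisfied by $\Phi_t$ transfers in the same way.
\end{rmk}

\subsection{Time-marginal distributions}

Fix $t$. Let $\M(\vl;k,x)$ be the multinomial probability, and define
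\[
B_k(x,\cdot)=\sum_{|\vl|=k}\M(\vl;k,x)\,\D_{\theta+\vl},\qquad F_{nk}=\sum_{j=0}^kq_{nj}[\Phi_t]\quad(k\leq n).
\]

\begin{prop}\label{prop tf}
For every clock the following hold.
\begin{itemize}
\item[(i)] As $n\to\infty$, $F_{nk}$ decreases to a limit $F_k$, and for $n>k$
\begin{equation}\label{bracket}
F_{nk}-\frac{2\lambda_{k+1}}{n}\leq F_k\leq F_{nk}.
\end{equation}
Moreover $F_k\uparrow\Prb[C(t)>0]$ as $k\to\infty$.
\item[(ii)] With $\wt q_k=F_k-F_{k-1}$ and $F_{-1}=0$,
\begin{equation}\label{tf}
\wt P_t(x,\cdot)=\Prb[C(t)=0]\,\delta_x+\sum_{k\geq0}\wt q_k\,B_k(x,\cdot).
\end{equation}
We have $\wt q_k=\sum_{j\geq k}(-1)^{j-k}a_{jk}\Phi_t(\lambda_j)$ whenever this series converges.
\item[(iii)] On $L^2(\D_\theta)$, $\wt P_t=\sum_n\Phi_t(\lambda_n)\Pi_n$ strongly, where $\Pi_n$ is the projection on the orthogonal polynomials of degree $n$.
\end{itemize}
\end{prop}

\begin{rmk}
For a deterministic clock, \eqref{tf} is the expansion of Ethier and Griffiths \cite{EG}; its derivation as a large-sample limit is outlined in \cite{GS}. For a general clock, the statement is \cite[Proposition 2]{JS} with two necessary qualifications. The atom is present for Poisson clocks. For gamma clocks the alternating series diverges when $k$ is large, since $a_{jk}$ has order $j^{2k+|\theta|-1}$ while $\Phi_t(\lambda_j)$ decays like a fixed power of $j$.
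\end{rmk}

\section{Exact simulation}\label{sec sim}

An index with law $(\wt q_k)$ can be drawn by comparing a uniform variable with converging bounds on $F_k$. This is Devroye's method \cite{Dev}, applied to the WF diffusion by Jenkins and Span\`o \cite{JeS}. In \cite[Proposition 6]{JS} the bounds come from the alternating series. Its terms are shown to decrease by an asymptotic analysis of the L\'evy measure, assuming a positive drift or stable-like small jumps of index above $1/2$. Algorithm \ref{alg} uses \eqref{bracket} instead, so that analysis and its hypotheses are not needed.

\begin{algorithm}[ht]
\caption{Exact simulation of $\wt P_t(x,\cdot)$}\label{alg}
\begin{algorithmic}[1]
\State Draw $U$ uniformly on $[0,1]$; set $k\gets0$, $n\gets1$
\State \textbf{if} $U>\Prb[C(t)>0]$ \textbf{then return} $x$
\While{$U\geq F_{nk}-2\lambda_{k+1}/n$}
\State \textbf{if} $U>F_{nk}$ \textbf{then} $k\gets k+1$
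\State $n\gets n+1$
\EndWhile
\State Draw $\vl\sim\M(\cdot\,;k,x)$ and \textbf{return} a draw from $\D_{\theta+\vl}$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop sim}
For every clock, Algorithm \ref{alg} stops almost surely and its output has law $\wt P_t(x,\cdot)$.
\end{prop}

The algorithm needs $\Prb[C(t)=0]=\Phi_t(\infty)$ and finitely many values $\Phi_t(\lambda_j)$. Its bounds close only at rate $1/n$, and we make no claim about its expected running time.

\section{Posterior inference and computable filters}\label{sec post}

Let $\F$ be the set of finite probability mixtures of the $\D_{\theta+\vm}$. Fix data $y_0,\dots,y_N\in\Z_+^K$ in \eqref{model}, with likelihoods $f_i(x)=\M(y_i;|y_i|,x)$. Empty samples are allowed. For categorical data, omit the multinomial coefficients. Since $f_ig_\vm$ is a multiple of $x^{\vm+y_i}$,
\begin{equation}\label{update}
f_i\,g_\vm=c_i(\vm)\,g_{\vm+y_i},\qquad
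c_i(\vm):=\av{f_ig_\vm}=\frac{|y_i|!}{(|\theta|+|\vm|)_{|y_i|}}\prod_{j=1}^K\frac{(\theta_j+m_j)_{y_{ij}}}{y_{ij}!}>0.
\end{equation}
The clock enters through its increments $\tau_i=C(t_i)-C(t_{i-1})$. Let $G$ be the law of $\tau=(\tau_1,\dots,\tau_N)$ and $\Phi(z_1,\dots,z_N)=\E[e^{-\sum_iz_i\tau_i}]$. For a possible value $s$ of $\tau$, define measures
\[
\mu_0^s=f_0\,\nu^*,\qquad \mu_i^s=f_i\cdot(\mu_{i-1}^sP_{s_i}),\qquad\text{with total masses } \ell_i(s)=\mu_i^s(\Delta_K).
\]

\subsection{Posterior calculus for an arbitrary clock}

Suppose that $\nu^*=\sum_\vm w_\vm\D_{\theta+\vm}\in\F$. A \emph{history} is a sequence $\gamma=(\vm_0,\dots,\vm_N)$ in $\Z_+^K$ such that $w_{\vm_0}>0$ and $\vm_i\leq\vn_{i-1}$ for $i\geq1$, where $\vn_i:=\vm_i+y_i$. There are finitely many histories. Put
\[
W_\gamma=w_{\vm_0}c_0(\vm_0)\prod_{i=1}^NH(\vm_i;\vn_{i-1})\,c_i(\vm_i),\qquad
Q_\gamma(s)=\prod_{i=1}^Nq_{|\vn_{i-1}|,|\vm_i|}(s_i).
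\]
Call $\sum_{\gamma:\,\vn_N=\vl}W_\gamma Q_\gamma(s)$ the \emph{weight of $\vl$}.

\begin{thm}\label{main}
For every clock and every initial law $\nu^*$,
\begin{equation}\label{joint}
\Prb[Y_{0:N}=y_{0:N},\ \tau\in\dif s,\ \wt X(t_N)\in\dif x]=G(\dif s)\,\mu^s_N(\dif x).
\end{equation}
If $\nu^*\in\F$, then
\begin{equation}\label{paths}
\mu_N^s=\sum_\gamma W_\gamma\,Q_\gamma(s)\,\D_{\theta+\vn_N},
\end{equation}
and the posterior distributions given $Y_{0:N}=y_{0:N}$ are as follows.
\begin{itemize}
\item[(i)] \emph{Clock.} The law of $\tau$ is $\ell_N(s)G(\dif s)/\E[\ell_N(\tau)]$, where $\ell_N=\sum_\gamma W_\gamma Q_\gamma$ takes values in $(0,1]$.
\item[(ii)] \emph{Update and prediction.} The law of $\wt X(t_N)$ belongs to $\F$. It is proportional to $\sum_\gamma W_\gamma\,\E[Q_\gamma(\tau)]\,\D_{\theta+\vn_N}$, where
\begin{equation}\label{laplace}
\E[Q_\gamma(\tau)]=\sum_{j_1=|\vm_1|}^{|\vn_0|}\cdots\sum_{j_N=|\vm_N|}^{|\vn_{N-1}|}\Phi(\lambda_{j_1},\dots,\lambda_{j_N})\prod_{i=1}^Nb_{|\vn_{i-1}|,|\vm_i|}(j_i).
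\end{equation}
The choice $y_N=0$ gives the predictive law of $\wt X(t_N)$ given $y_{0:N-1}$.
\item[(iii)] \emph{Smoothing.} For $i<N$, the law of $\wt X(t_i)$ belongs to $\F$. It is proportional to
\[
\sum_{\vl,\vk}\E[\alpha_\vl(\tau)\beta_\vk(\tau)]\,\av{g_\vl g_\vk}\,\D_{\theta+\vl+\vk}.
\]
Here $\alpha_\vl(s)$ is the weight of $\vl$ for the initial law $\nu^*$, data $y_0,\dots,y_i$ and increments $s_1,\dots,s_i$. Likewise $\beta_\vk(s)$ is the weight of $\vk$ for the initial law $\D_\theta$, data $y_N,\dots,y_{i+1},0$ and increments $s_N,\dots,s_{i+1}$.
\end{itemize}
\end{thm}

\begin{rmk}
For any $\nu^*$ under which the data have positive probability, \eqref{joint} shows that the posterior of the signal is a mixture of WF posteriors over the posterior of the clock. The posterior $G_i^*$ of $\tau_{1:i}$ given $y_{0:i}$ satisfies
\[
G_i^*(\dif s_{1:i})\propto G^*_{i-1}(\dif s_{1:i-1})\;G(\dif s_i\mid s_{1:i-1})\;\frac{\ell_i(s)}{\ell_{i-1}(s)}.
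\]
This is \cite[Proposition 9]{JS} with one correction. There the next value of the clock is conditioned on its current value only, as $(X\circ C,C)$ is taken to be Markov. The two versions agree for Markov clocks, but inverse subordinators are in general not Markov. An inverse $\alpha$-stable subordinator which has rested for a time $v$ rests for a further time $u$ with probability $(1+u/v)^{-\alpha}$ \cite[Theorem 2.1]{BCT}.
\end{rmk}

\subsection{Filtering Markov subordinated priors}

\begin{cor}\label{cor markov}
Let $C$ be a subordinator with Laplace exponent $\psi$, and let $\nu^*\in\F$. The mixture weights $\widehat w^{(i)}$ of $\wt X(t_i)$ given $y_{0:i-1}$, and $w^{(i)}$ given $y_{0:i}$, satisfy $\widehat w^{(0)}=w$ and
\[
w^{(i)}_{\vl+y_i}\propto c_i(\vl)\,\widehat w^{(i)}_\vl,\qquad
\widehat w^{(i+1)}_\vl=\sum_{\vm\geq\vl}w^{(i)}_\vm H(\vl;\vm)\,q_{|\vm|,|\vl|}\big[e^{-(t_{i+1}-t_i)\psi}\big].
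\]
\end{cor}

\subsection{Sampling the posterior}

Whenever $G$ can be sampled (see \cite{BCT} for inverse subordinators), Theorem \ref{main} justifies the rejection sampler of \cite{JS}. Draw $s\sim G$ and accept it with probability $\ell_N(s)$, repeating until acceptance. Then choose $\gamma$ with probability $W_\gamma Q_\gamma(s)/\ell_N(s)$ and draw $x\sim\D_{\theta+\vn_N}$. By \eqref{joint} and \eqref{paths}, $(s,x)$ is an exact posterior sample of $(\tau,\wt X(t_N))$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thesection}{A-\arabic{section}}

\section{Proof of the main theorem}

\begin{proof}[Proof of Proposition \ref{prop gen}]
Differentiation and the formula for the moments give, respectively,
\begin{align}
\cL x^\vm&=\frac12\sum_im_i(m_i+\theta_i-1)\,x^{\vm-\ve_i}-\lambda_{|\vm|}x^\vm,\label{mono}\\
(m_i+\theta_i-1)\av{x^{\vm-\ve_i}}&=(|\vm|+|\theta|-1)\av{x^\vm}\qquad(m_i\geq1).\label{mom}
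\end{align}
Dividing \eqref{mono} by $\lambda_n\av{x^\vm}$ and using \eqref{mom} yields \eqref{erase}. With $\vr=\vk+\vm$, the same two identities give
\begin{align*}
\av{x^\vm\cL x^\vk}-\av{x^\vk\cL x^\vm}
&=\frac12\sum_i(k_i-m_i)(r_i+\theta_i-1)\av{x^{\vr-\ve_i}}-(\lambda_{|\vk|}-\lambda_{|\vm|})\av{x^\vr}\\
&=\Big[\tfrac12(|\vk|-|\vm|)(|\vr|+|\theta|-1)-(\lambda_{|\vk|}-\lambda_{|\vm|})\Big]\av{x^\vr}=0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop newton}]
Regard $\vm$ as an urn with $m_i$ balls of colour $i$. Apply the factors $I+\cL/\lambda_j$ to $g_\vm$ in the order $j=n,n-1,\dots,k+1$. By \eqref{erase}, each removes a uniformly chosen ball. A uniform subset of $k$ balls remains, so
\begin{equation}\label{urn}
\omega_{nk}(-\cL)\,g_\vm=\sum_{\vl\leq\vm,\ |\vl|=k}H(\vl;\vm)\,g_\vl.
\end{equation}
For $k=0$ the right side is $1$, which $\cL$ annihilates. Hence $\prod_{j=0}^n(\cL+\lambda_j)g_\vm=0$. The $\lambda_j$ are distinct, so $g_\vm$ is a sum of eigenvectors of $-\cL$ with eigenvalues among $\lambda_0,\dots,\lambda_n$. We may therefore put $z=-\cL$ in \eqref{newton}, with $\varphi(z)=e^{-sz}$, and apply both sides to $g_\vm$. By \eqref{urn}, the result is \eqref{back}.

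The mean value theorem gives $q_{nk}(s)=\lambda_{k+1}\cdots\lambda_n\,s^{n-k}e^{-s\xi}/(n-k)!\geq0$. Setting $z=0$ in \eqref{newton} gives $\sum_kq_{nk}(s)=1$.

Finally, the symmetry of $\cL$ passes to the power series $e^{s\cL}$. Thus $\av{g_\vm P_sh}=\av{h\,e^{s\cL}g_\vm}$ for every polynomial $h$. Polynomials determine measures on $\Delta_K$, so \eqref{forw} follows from \eqref{back}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Given $\tau=s$, independence of $X$ and $C$ makes $\wt X(t_0),\dots,\wt X(t_N)$ a Markov chain with initial law $\nu^*$ and kernels $P_{s_1},\dots,P_{s_N}$. Multiplying by the likelihoods and integrating out the earlier states gives \eqref{joint}.

The measure $\mu_N^s$ arises from $\nu^*$ by multiplying by $f_0$, applying $P_{s_1}$, multiplying by $f_1$, and so on. By \eqref{update}, multiplication by $f_i$ sends $\D_{\theta+\vm_i}$ to $c_i(\vm_i)\D_{\theta+\vn_i}$. By \eqref{forw}, $P_{s_i}$ sends $\D_{\theta+\vn_{i-1}}$ to a probability mixture of the $\D_{\theta+\vm_i}$ with $\vm_i\leq\vn_{i-1}$. Multiplying out the coefficients gives \eqref{paths}. All terms are non-negative, and $\ell_N\in(0,1]$ because every $c_i(\vm)$ lies in $(0,1]$. Parts (i) and (ii) are the two marginals of \eqref{joint}, and \eqref{laplace} follows by inserting \eqref{qdef} in $Q_\gamma$.

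For (iii), the Markov property given $\tau=s$ shows that
\[
\Prb[Y_{0:N}=y_{0:N},\ \wt X(t_i)\in\dif x\mid\tau=s]=v(x)\,\mu_i^s(\dif x),\qquad
v=P_{s_{i+1}}\big(f_{i+1}\cdots P_{s_N}f_N\big).
\]
We have $\mu_i^s=\sum_\vl\alpha_\vl(s)\D_{\theta+\vl}$ by \eqref{paths}. The function $v$ arises from $g_{\boldsymbol 0}=1$ by the same two operations, with the data and increments in reverse order. Hence \eqref{update} and \eqref{back} give $v=\sum_\vk\beta_\vk(s)g_\vk$. Now use $g_\vk\D_{\theta+\vl}=\av{g_\vl g_\vk}\D_{\theta+\vl+\vk}$ and integrate against $G$.
\end{proof}

\section{Proofs of the other statements}

\begin{proof}[Proof of Corollary \ref{cor dual}]
By \eqref{erase}, the matrix of $\cL$ in the basis $(g_\vm)$ is the rate matrix of $Z$. So the coefficients in \eqref{back} are the transition probabilities of $Z$. Average over $s=C(t)$, noting that $\E[q_{nk}(C(t))]=q_{nk}[\Phi_t]$ by \eqref{qdef}.

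It remains to check that $b_{nk}(j)=(-1)^{j-k}a_{jk}\rho_{nj}$. For $j=0$ both sides equal one. For $j\geq1$, use $2(\lambda_r-\lambda_j)=(r-j)(r+j+|\theta|-1)$ and take the ratio of
\begin{align*}
\prod_{r=k+1}^n2\lambda_r&=\frac{n!\,\Gamma(n+|\theta|)}{k!\,\Gamma(k+|\theta|)},\\
\prod_{k\leq r\leq n,\ r\neq j}2(\lambda_r-\lambda_j)&=\frac{(-1)^{j-k}(j-k)!\,(n-j)!\,\Gamma(n+j+|\theta|)}{(2j+|\theta|-1)\,\Gamma(k+j+|\theta|-1)}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop tf}]
Write $q_{nk}=q_{nk}[\Phi_t]$. This is a probability vector in $k$, being an average of such vectors.

(i) For $j<n$, divided differences satisfy
\[
(\lambda_n-\lambda_j)\,\varphi[\lambda_j,\dots,\lambda_n]=\varphi[\lambda_{j+1},\dots,\lambda_n]-\varphi[\lambda_j,\dots,\lambda_{n-1}].
\]
In our normalisation this reads $\lambda_n(q_{n-1,j}-q_{nj})=\lambda_{j+1}q_{n,j+1}-\lambda_jq_{nj}$. Summing over $j\leq k<n$ gives
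\[
0\leq F_{n-1,k}-F_{nk}=\frac{\lambda_{k+1}}{\lambda_n}\,q_{n,k+1}\leq\frac{\lambda_{k+1}}{\lambda_n}.
\]
Since $\sum_{r>n}1/\lambda_r\leq\sum_{r>n}2/(r(r-1))=2/n$, the limit $F_k$ exists and \eqref{bracket} holds.

Next let $1\leq r\leq k\leq n$. The number $\omega_{nj}(\lambda_r)$ vanishes for $j<r$. For $j\geq r$ it lies in $[0,1]$ and is at least $1-\lambda_r\sum_{i>j}1/\lambda_i\geq1-2\lambda_r/j$. Thus \eqref{newton} at $z=\lambda_r$ gives
\[
(1-2\lambda_r/k)(1-F_{nk})\leq\Phi_t(\lambda_r)\leq1-F_{n,r-1}.
\]
Let $n$, then $k$, then $r$ tend to infinity. We obtain $1-\lim_kF_k=\Phi_t(\infty)=\Prb[C(t)=0]$.

(ii) A uniform subsample of a multinomial sample is multinomial. Averaging \eqref{forw} over $\vm\sim\M(\cdot\,;n,x)$ and $s=C(t)$ therefore gives $B_n\wt P_t=\sum_{k\leq n}q_{nk}B_k$. For a polynomial $f$ it follows that
\[
B_n(\wt P_tf)(x)-f(x)=\sum_{k\leq n}q_{nk}\big(B_kf(x)-f(x)\big).
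\]
The measure $B_k(x,\cdot)$ tends weakly to $\delta_x$, since its mean tends to $x$ and its variance to zero. As $\wt P_tf$ is a polynomial, the left side tends to $\wt P_tf(x)-f(x)$. On the right, $q_{nk}\to\wt q_k$, the weights sum to one, and $B_kf(x)-f(x)\to0$ as $k\to\infty$. So the right side tends to $\sum_k\wt q_k(B_kf(x)-f(x))$. Together with (i), this proves \eqref{tf}.

The factors $\rho_{nj}\in[0,1]$ decrease in $j$, vanish for $j>n$, and tend to one as $n\to\infty$. If the alternating series converges, Abel summation in Corollary \ref{cor dual} shows that $q_{nk}$ tends to its sum.

(iii) Let $h$ have degree $n$ and be orthogonal to all polynomials of lower degree. By \eqref{mono}, $(\cL+\lambda_n)h$ has degree below $n$. By symmetry it is orthogonal to all such polynomials, so it vanishes on $\Delta_K$. Hence $P_sh=e^{-\lambda_ns}h$ and $\wt P_th=\Phi_t(\lambda_n)h$. The case $\vm=\boldsymbol 0$ of \eqref{forw} shows that $\D_\theta$ is invariant, so $\wt P_t$ is a contraction of $L^2(\D_\theta)$. Density of the polynomials completes the proof.
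\end{proof}

\begin{proof}[Proof of Proposition \ref{prop sim}]
Line 2 returns $x$ with probability $\Prb[C(t)=0]$. Otherwise, almost surely $U<\lim_kF_k$ and $U$ differs from every $F_k$. Let $\kappa=\min\{k:U<F_k\}$, so that the event $\{\kappa=k\}$ has probability $\wt q_k$. Throughout the loop $n>k$, and both bounds in \eqref{bracket} tend to $F_k$. While $k<\kappa$, the loop cannot stop and $k$ eventually increases. Once $k=\kappa$, the index cannot increase and the loop eventually stops. The output therefore has law \eqref{tf}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor markov}]
The increments $\tau_i$ are independent, with Laplace transforms $e^{-(t_i-t_{i-1})\psi}$. Thus $\E[Q_\gamma(\tau)]=\prod_iq_{|\vn_{i-1}|,|\vm_i|}[e^{-(t_i-t_{i-1})\psi}]$. Summing over $\vm_0,\vm_1,\dots$ in turn in Theorem \ref{main}(ii) gives the recursion.
\end{proof}

\end{document}
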